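# Heteroskedasticity Can Lower Both the Error and the Communication Cost of Distributed Sparse Expectile Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** With $N$ observations of $p$ covariates on $m$ machines, distributed sparse expectile regression usually targets root-$N$ accuracy and spends about $mp$ bits. We show that heteroskedasticity can improve both by polynomial factors. We assume i.i.d. data, two linear $s$-sparse conditional expectiles, a conditional standard deviation bounded by a multiple of their gap $\sigma$, and a sub-Gaussian design that stays nondegenerate where $\sigma$ is small. The problem is then governed by the effective sample size, at resolution $\delta$, of the $M$ most informative machines. If it exceeds $s$ by a polylogarithmic factor, a polynomial-time protocol with about $Mp+m$ bits attains error $\delta$ orthogonally to the scale direction. If it is below $s$ by such a factor, no interactive protocol with $Mp$ bits does. This converse needs a large dimension ($p\ge CN$ suffices) and either $\sigma\ge\delta/\mathrm{polylog}$ or a nonsparse remainder of norm $\delta/\mathrm{polylog}$, which our protocol tolerates. When $\mathrm P(\sigma\le u)\asymp u^\alpha$ with $\alpha<2$, the minimax orthogonal error is $(s/N)^{1/\alpha}$ and $p\min(m,s)+m$ bits suffice, up to logarithms.

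**INDEX TERMS** Expectile regression, heteroskedasticity, sparsity, communication complexity, minimax rate.

## I. INTRODUCTION

When a dataset is spread over many machines, an estimator is judged by its error and by the communication it needs. Jordan *et al.* [11] and Wang *et al.* [20] recover the pooled accuracy by exchanging gradients and minimizing a surrogate loss on one machine. Fan *et al.* [7] let all machines minimize such losses. In these methods every machine sends $p$-dimensional vectors. Braverman *et al.* [4] proved that about $mp$ bits are indeed needed for the pooled rate in the sparse Gaussian mean model. Related bounds appear in [18], [19].

High-dimensional data are often heteroskedastic, and the expectile regression of Newey and Powell [15] is designed to reveal this. Sparse versions with root-$N$ rates are studied in [8], [13]. Pan and Liu [16] proposed distributed penalized expectile estimators whose stated goal is the oracle property, that is, the root-$N$ behavior of the unweighted fit on the true support. They fit several levels in order to detect variables that affect the scale.

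Heteroskedasticity can also be exploited, since some observations are much more precise than others. Estimated weights classically improve the asymptotic variance [10]. The closest work to ours is Baby *et al.* [1], who showed that they can improve the rate. For dense, centralized regression with Gaussian covariates and noise proportional to a linear form, they obtained squared error $1/N+(p/N)^2$ up to logarithms, with a matching lower bound. Compton and Schramm [5] treat the different problem of unstructured unknown variances. We know of no result that says how covariate-driven heteroskedasticity changes the trade-off between bits and accuracy.

This paper determines that trade-off, up to logarithmic factors, under the conditions of Section III. We assume two linear expectile levels and finite conditional variances, but no location-scale model. Theorem 1 gives a protocol that adapts to any law of the scale and allows any local sample size. Theorems 2 and 3 are lower bounds for each such law. Theorem 3 covers all interactive protocols, provided the dimension is large and either the scale is not far below the target accuracy or a small nonsparse remainder is allowed.

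For a scale that vanishes polynomially, these bounds show an abrupt drop in the error near $sp$ bits when $m\gg s$. In the simulation model of [16], the coefficients of all variables except the scale variable can be estimated at rate $1/N$ with $p+m$ bits, up to logarithms.

Section II describes the model, Section III states the results, and Section IV gives the algorithm. Section V treats the model of [16], and Section VI concludes. Proofs are in the Appendix.

## II. DISTRIBUTED ESTIMATION AT TWO EXPECTILE LEVELS

Machine $j\le m$ holds $\{x_{ji},y_{ji}\}_{i=1}^n$. The $N=nm$ observations are independent copies of $(x,y)\in\mathbb R^p\times\mathbb R$, where $N,p\ge2$. Let
$$\rho_\tau(u)=|\tau-I(u\le0)|u^2,\qquad \varphi_\tau=\rho_\tau'.$$
Fix $0<\tau_1<\tau_2<1$ and suppose that
$$y=x^{\mathrm T}\beta_l+\epsilon_l,\qquad \mathrm E[\varphi_{\tau_l}(\epsilon_l)\mid x]=0,\qquad l=1,2.\tag{2.1}$$
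Define the scale direction and the scale by
$$\gamma=\beta_2-\beta_1,\qquad \sigma=x^{\mathrm T}\gamma .$$
Since $\varphi_{\tau_2}(u)-\varphi_{\tau_1}(u)=2(\tau_2-\tau_1)|u|$, model (2.1) gives
$$2(\tau_2-\tau_1)\mathrm E[|\epsilon_1|\mid x]=\mathrm E[\varphi_{\tau_2}(\epsilon_2+\sigma)-\varphi_{\tau_2}(\epsilon_2)\mid x].$$
The slopes of $\varphi_{\tau_2}$ lie between two positive constants. Hence the mean absolute error is automatically comparable to the linear function $\sigma$, however the shape of the error law varies with $x$.

In a protocol, the machines send bits to a central processor (CPU) that holds no data. Randomization is allowed. The history and public randomness determine who sends the next bit, and that bit may depend on the whole history and on the sender's data. The cost is the largest possible total number of bits sent by the machines. Broadcasts by the CPU are free in our lower bounds and short in our algorithm.

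The component of $\beta_l$ along $\gamma$ cannot be estimated faster than $N^{-1/2}$ (Theorem 2). We therefore use, besides the Euclidean norm $\|\cdot\|$, the loss
$$d_\gamma(b,\beta)=\min_{a\in\mathbb R}\|b-\beta-a\gamma\|.$$
It bounds the Euclidean error on all coordinates outside the support of $\gamma$.

At resolution $t>0$, an observation counts as $h_t(\sigma)=t^2/(t^2+\sigma^2)$ of a precise one. For $M\in\{1,\dots,m\}$, the effective sample size of the best $M$ machines is
$$S_M(t)=\mathrm E\max_{|J|=M}\ \sum_{j\in J}\sum_{i=1}^n h_t(\sigma_{ji}).\tag{2.2}$$
In particular, $S_m(t)=N\,\mathrm Eh_t(\sigma)$. The best machines are not known in advance, because $\gamma$ is unknown.

## III. THEORETICAL PROPERTIES

We use the following conditions, with $K\ge2$ and $s\ge1$.

(C1) $0<\sigma\le K$ and $\mathrm E[\epsilon_l^2\mid x]\le K^2\sigma^2$ for $l=1,2$.

(C2) For every unit vector $v$, $\mathrm E[\exp\{(x^{\mathrm T}v)^2/K^2\}\mid\sigma]\le2$ and $\mathrm E(x^{\mathrm T}v)^2\ge K^{-2}$. If also $v\perp\gamma$, then $\mathrm E[(x^{\mathrm T}v)^2\mid\sigma]\ge K^{-2}$ on $\{\sigma\le1/K\}$.

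(C3) $\gamma$ is $s$-sparse and $K^{-1}\le\|\gamma\|\le K$. Also $\|\beta_1\|\le N$ and $\|\beta_1-\beta^\circ\|\le\varrho$ for some $s$-sparse $\beta^\circ$.

Exact sparsity is the case $\varrho=0$. The covariates may include an intercept.

### A. UPPER BOUND

**Theorem 1 (Achievability):** Fix $\omega\in(0,1/4)$. There is a constant $C_0$, depending only on $\tau_1,\tau_2,\omega$ and polynomially on $K$, with the following property. Let $1\le M\le m$, $\delta_0\in(0,1]$ and $L=\log(pN/\delta_0)$. Assume (2.1) and (C1)–(C3) with $\varrho\le\delta_0/(C_0L^2)$.

Algorithm 1 runs in polynomial time, uses at most $C_0L^2$ rounds and costs at most $C_0(Mp+m)L^5$ bits. If $\delta\in[\delta_0,1]$ and
$$S_M(\delta)\ge C_0\,sL^7,\tag{3.1}$$
then with probability at least $1-\omega$, for $l=1,2$,
$$d_\gamma(\widehat\beta_l,\beta_l)\le\delta,\qquad \|\widehat\beta_l-\beta_l\|\le C_0\big(\delta+\sqrt{L/N}\big).$$

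*Remark 1:* The algorithm uses $s,K,\omega,M$ and the floor $\delta_0$. It does not use $\delta$ or the law of $\sigma$. Even $n=1$ is allowed.

### B. LOWER BOUNDS

Let $F$ be any distribution on $(0,1]$ with $\int u^2\,dF(u)\ge K^{-2}$. Let $\mathcal P(F,s,\varrho)$ be the set of laws satisfying (2.1) and (C1)–(C3) with $\sigma\sim F$. In the next two theorems, $c_*$ and $C_*$ are positive constants depending only on $\tau_1,\tau_2$. We assume $K,N\ge C_*$ and $\delta\in(0,1]$.

**Theorem 2 (Pooled Data):** If $p>s$ and $S_m(\delta)\le c_*s$, then every estimator based on all the data satisfies
$$\sup_{\mathcal P(F,s,0)}\mathrm P\{d_\gamma(\widehat\beta_1,\beta_1)>\delta\}\ge\tfrac14 .$$
Without these two conditions, the same bound holds for the event $\|\widehat\beta_1-\beta_1\|\ge c_*N^{-1/2}$.

**Theorem 3 (Limited Communication):** Let $0\le\varrho\le\delta$ and $\nu\ge1$. Suppose that $\sigma+\varrho\ge\delta/\nu$ almost surely under $F$, and that $p\ge C_*\{s+S_m(\delta)\}$. If
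$$S_M(\delta)\le \frac{c_*\,s}{(\nu\log N)^2},\tag{3.2}$$
then every protocol of cost at most $Mp$, with any number of rounds, satisfies
$$\sup_{\mathcal P(F,s,\varrho)}\mathrm P\{d_\gamma(\widehat\beta_1,\beta_1)>\delta\}\ge\tfrac14 .$$

*Remark 2:* Take $\delta_0=\delta$, $\nu=C_0L^2$, $\varrho=\delta/\nu$ and $p\ge C_*(s+N)$. For every $F$, Theorems 1 and 3 then concern the same class. Their bit budgets agree up to polylogarithmic factors, and so do the thresholds (3.1) and (3.2).

*Remark 3:* If $\sigma$ is bounded away from zero, then $S_M(\delta)\asymp Mn\delta^2$. This gives $\delta^2\approx s/(Mn)$, the form of the trade-off in [4].

### C. A POLYNOMIALLY VANISHING SCALE

Say that accuracy $\delta$ is *attained* on a class if $d_\gamma(\widehat\beta_1,\beta_1)\le\delta$ with probability at least $1-\omega$ for each member.

**Corollary 1:** In the setting of Section III-B, suppose $K^{-1}u^\alpha\le F(u)\le Ku^\alpha$ on $(0,1]$, with $0<\alpha<2$. Put $L=\log(pN)$. There are $c,C>0$, depending only on $\alpha,K,\tau_1,\tau_2,\omega$, such that the following hold.

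(I) Let $p>s$ and $N\ge CsL^7$. On $\mathcal P(F,s,0)$, accuracy $(CsL^7/N)^{1/\alpha}$ is attained with $C\{p\min(m,s)+m\}L^{12}$ bits. No estimator attains $(cs/N)^{1/\alpha}$.

(II) Let $p\ge CN$, $M\le\min(m,cs/L^7)$ and $Mn\ge CsL^7$. Put
$$\delta_+=\Big(\frac{CsL^7}{Mn}\Big)^{1/\alpha},\qquad \delta_-=\Big(\frac{cs}{L^6Mn}\Big)^{1/\alpha}.$$
On $\mathcal P(F,s,\delta_-/L^2)$, accuracy $\delta_+$ is attained with $CMpL^5$ bits. No protocol with $Mp$ bits attains $\delta_-$.

*Remark 4:* Ignore logarithms and let $m\gg s$. By (II), just below $sp$ bits the best error is $n^{-1/\alpha}$. By (I), just above $sp$ bits it is smaller by the factor $(s/m)^{1/\alpha}$, and further bits bring no gain. The upper bound in (I) also tolerates a remainder of the relative size allowed in Theorem 1.

## IV. REWEIGHTING AND MACHINE SELECTION ALGORITHM

The algorithm halves the resolution $t$ at each stage. A pilot estimate $g$ of $\gamma$ gives weights, the weights identify informative machines, and weighted fits at the two levels give a better pilot. Alternating between weights and fits, regularizing the weights, and taking a different step along the scale direction follow the ideas of [1]. The fits use iterative hard thresholding [2] with an enlarged sparsity level [9].

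Selecting the machines with the largest estimated scores could distort the design, because the scores depend on the covariates through the error of $g$. We therefore select at random, in the manner of the exponential mechanism [14]. A fixed set of anchor machines is always included, which keeps the direction $\gamma$ identifiable.

Let $\mathcal H_k$ keep $k$ entries of largest magnitude and set the others to zero. Put
$$\eta=c_1L^{-3/2},\quad s_1=\lceil C_1s\rceil,\quad D=C_2sL^6,\quad M_1=M+\lceil100L\rceil,\quad t_k=2^{1-k}K/\eta .$$
Let $T-1$ be the first $k$ with $t_k\le\delta_0$. The small constants $c_1,\vartheta$ are chosen first, followed by the large constants $C_1,C_2,C_0$ in that order. The anchors are the first $\min(m,M_1T)$ machines.

**Algorithm 1** Distributed Reweighted Expectile Regression

Give each observation an independent uniform label in $\{1,\dots,T\}$. Set $g=b_1=b_2=0$. For $k=1,\dots,T-1$, put $t=t_k$ and perform steps 1–4 using only the observations with label $k$.

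1. Each machine computes $\widehat h_i=t^2/\{t^2+(x_i^{\mathrm T}g)^2\}$. It sends the sum $\widehat\Lambda_j$ of these weights and their number.

2. If at most $M_1$ machines have $\widehat\Lambda_j>0$, they all volunteer. Otherwise the CPU broadcasts the solution $\lambda$ of
$$\sum_j\min\{1,(\widehat\Lambda_j/\lambda)^L\}=M_1,$$
and machine $j$ volunteers if $U_j\le(\widehat\Lambda_j/\lambda)^L$, where $U_j$ is a fresh uniform variable on $[0,1]$.

3. Let $J$ consist of the anchors and the volunteers. Let $R$ be their observations, $n_R=|R|$ and $W=\sum_R\widehat h_i$. Leave the loop if $W<D$ or if there are more than $15M_1$ volunteers.

4. Put $A=W^{-1}I_p+(t^2n_R)^{-1}gg^{\mathrm T}$. For $l=1,2$, start from $b_l=0$ and repeat $\lceil C_1L\rceil$ times
$$b_l\leftarrow\mathcal H_{s_1}\{b_l+\vartheta AG_l(b_l)\},\qquad G_l(b)=\sum_R\widehat h_i\varphi_{\tau_l}(y_i-x_i^{\mathrm T}b)x_i .\tag{4.1}$$
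Only machines in $J$ send gradients. Then set $g=\mathcal H_s(b_2-b_1)$.

Return $\widehat\beta_l=b_l+\widehat u_lg$. Here $\widehat u_l$ minimizes $\sum\rho_{\tau_l}\{y_i-x_i^{\mathrm T}(b_l+ug)\}$ over $|u|\le1$, the sum being over label $T$. It is found by bisection with scalar messages.

Numbers are sent with $O(L)$ bits, and the protocol halts on overflow. Each broadcast has $O(sL)$ bits.

## V. THE SIMULATION MODEL OF PAN AND LIU

The experiments in [16] use the following model from Wang *et al.* [21]:
$$y=x_6+x_{12}+x_{15}+x_{20}+0.7x_1\epsilon .\tag{5.1}$$
Here $\widetilde x\sim\mathcal N(0,(0.5^{|i-j|}))$, $x_1=\Phi(\widetilde x_1)$, $x_j=\widetilde x_j$ for $j\ge2$, and $\epsilon$ is independent of $x$. The scale is proportional to the uniform variable $x_1$, so $\alpha=1$.

**Corollary 2:** In (5.1), let $\epsilon$ have finite positive variance, and put $L=\log(pN)$. There are an absolute constant $b$ and a constant $C$, depending on $\tau_1,\tau_2,\omega$ and the law of $\epsilon$, with the following property. If $N\ge CL^b$, then Algorithm 1, with suitable inputs, uses at most $C(p+m)L^b$ bits. With probability at least $1-\omega-2/N$, it estimates the coefficients of $x_2,\dots,x_p$ with Euclidean error at most $CL^b/N$.

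The unweighted oracle estimator has a nondegenerate root-$N$ limit [15]. For $p$ polynomial in $N$, its error on the four mean coefficients is therefore larger by a factor $N^{1/2-o(1)}$, although it knows the support and uses the pooled data.

## VI. CONCLUSION AND DISCUSSION

A second expectile level does more than detect heteroskedasticity. It locates the precise observations and the machines that hold them. Under our conditions, the resulting gain in accuracy and communication is described by the single quantity (2.2).

Several questions remain. We have not proved the lower bound of Corollary 1(II) under exact sparsity, since our proof uses the remainder to mask nearly noiseless observations. The logarithmic factors are not optimized, and we make no claim about numerical performance. The limit distribution of an optimal estimator for $\alpha<2$, which confidence regions would require, is also left open.

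## APPENDIX
## PROOF OF THEOREMS

We first prove four lemmas. The constants $c,C>0$ may change from line to line. In the upper bound they depend only on $\tau_1,\tau_2,\omega,K$, with $C$ and $1/c$ bounded by polynomials in $K$.

**Lemma 1:** Let $x_i$ be independent, with $\mathrm E\exp\{(x_i^{\mathrm T}v)^2/K^2\}\le2$ for all unit $v$. Let $h_i\in[0,1]$ be fixed and $L\ge\max(1,\log p)$. With probability at least $1-e^{-L}$, every $k$-sparse unit vector $v$ satisfies
$$\Big|\sum_ih_i\{(x_i^{\mathrm T}v)^2-\mathrm E(x_i^{\mathrm T}v)^2\}\Big|\le CK^2\Big\{\Big(kL\sum_ih_i\Big)^{1/2}+kL\Big\}.$$

*Proof of Lemma 1:* For fixed $v$, Bernstein's inequality gives the bound with failure probability $2e^{-C'kL}$, where $C'$ grows with $C$. Take a union bound over $1/4$-nets of the unit spheres of all supports. There are at most $(9p)^k$ points, and the norm of a quadratic form is at most twice its maximum modulus on such a net. ∎

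**Lemma 2:** If $\theta$ is $k'$-sparse and $k>k'$, then
$$\|\mathcal H_k(z)-\theta\|\le\big\{1+\sqrt{k'/(k-k')}\big\}\|z-\theta\|,\qquad\|\mathcal H_{k'}(z)-\theta\|\le2\|z-\theta\|.$$

*Proof of Lemma 2:* We may assume $k\le p$. Let $B$ be the retained set and $S$ the support of $\theta$. Then $\mathcal H_k(z)-\theta=(z-\theta)_{B\cup S}-z_{S\setminus B}$, and
$$\|z_{S\setminus B}\|^2\le \frac{k'}{k-k'}\|z_{B\setminus S}\|^2\le\frac{k'}{k-k'}\|z-\theta\|^2.$$
The second claim holds because $\mathcal H_{k'}(z)$ is a nearest $k'$-sparse vector to $z$. ∎

For Lemma 3, assume the hypotheses of Theorem 1, including (3.1). Then $T\le CL$ and $e^{-L}\le1/N\le1/(C_0L^7)$. Any fixed number of events of probability $e^{-L}$ is thus negligible compared with $\omega/T$. We first work with exact arithmetic.

Call $g$ *$t$-accurate* if
$$g=(1+a_0)\gamma+v_0,\qquad |a_0|\le\eta,\qquad\|v_0\|\le\eta t .$$
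Put $\theta_1=\beta^\circ$, $\theta_2=\beta^\circ+\gamma$ and $r=\beta_1-\beta^\circ$. Let $\mathcal E$ be the event that all machines are anchors or that the anchors hold at least $M_1n/2$ observations of every label. Chernoff's bound gives $\mathrm P(\mathcal E^c)\le Te^{-L}$.

**Lemma 3:** Consider a stage with resolution $t$. Condition on labels in $\mathcal E$ and on the earlier stages, and suppose $g$ is $t$-accurate. Let $\Lambda_j$ be the sum of $h_i=h_t(\sigma_i)$ over the stage's observations on machine $j$. Let $Z$ be the sum of the $\min(m,M_1)$ largest $\Lambda_j$. With probability at least $1-\omega/(4T)$, both of the following hold.

(a) There are at most $15M_1$ volunteers, and $W\ge cZ$.

(b) If $W\ge D$, step 4 returns $b_l=\theta_l+a_l\gamma+v_l$ with $|a_l|\le\eta/10$ and $\|v_l\|\le\eta t/10$, and the new pilot is $(t/2)$-accurate.

*Proof of Lemma 3:*

*Step 1: weights.* The stage's observations are independent of $g$. With probability at least $1-e^{-L}$, all of them satisfy
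$$|x_i^{\mathrm T}v_0|\le C\sqrt L\,\eta t,\qquad|x_i^{\mathrm T}r|\le C\sqrt L\,\varrho,\qquad\|x_i\|_\infty\le C\sqrt L.\tag{A.1}$$
Hence $|x_i^{\mathrm T}g-\sigma_i|\le C\sqrt L\,\eta\,(t^2+\sigma_i^2)^{1/2}$. For small $c_1$,
$$e^{-1/L}\le\widehat h_i/h_i\le e^{1/L}.\tag{A.2}$$

*Step 2: selection.* We enclose $J$ between two sets that depend only on the labels, the scales and the $U_j$. If at most $M_1$ machines have observations in this stage, take $J^-=J^+=J$. Then (a) and (A.3) below are immediate.

Otherwise let $\lambda_*$ solve the equation in step 2 of the algorithm with $\Lambda_j$ in place of $\widehat\Lambda_j$. By (A.2) and monotonicity, $|\log(\lambda/\lambda_*)|\le1/L$. Thus $J^-\subseteq J\subseteq J^+$, where $J^\pm$ consists of the anchors and the set
$$V^\pm=\{j:U_j\le e^{\pm2}(\Lambda_j/\lambda_*)^L\}.$$

Put $\pi_j=\min\{1,(\Lambda_j/\lambda_*)^L\}$, so that $\sum\pi_j=M_1$. Machines with $\Lambda_j<\lambda_*/4$ contribute at most $m4^{-L}\le1$ to this sum. By Chernoff's bound, with probability at least $1-2e^{-L}$, we have $|V^+|\le15M_1$ and $V^-$ contains at least $cM_1$ machines with $\Lambda_j\ge\lambda_*/4$. The set $V^-$ also contains every machine with $\Lambda_j\ge2\lambda_*$. Since
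$$Z\le\sum_{\Lambda_j\ge2\lambda_*}\Lambda_j+2M_1\lambda_*,$$
we obtain $\sum_{V^-}\Lambda_j\ge cZ$. Moreover $\sum_{V^+}\Lambda_j\le15Z$. This proves (a), and it gives
$$cW\le\sum_{J^-}\Lambda_j\le\sum_{J^+}\Lambda_j\le CW.\tag{A.3}$$
If the anchors hold $n_A$ of the stage's observations, then $W\le n_R\le Cn_A$ on $\mathcal E$.

*Step 3: curvature.* Suppose $W\ge D$. Define $q(\Delta)=\sum_R\widehat h_i(x_i^{\mathrm T}\Delta)^2$ and
$$\|\Delta\|_g^2=\Delta^{\mathrm T}A^{-1}\Delta=\min_a\{W\|\Delta-ag\|^2+t^2n_Ra^2\}.$$
Define $\|\Delta\|_\gamma$ by the same minimum with $\gamma$ in place of $g$. As $W\le n_R$ and $g$ is $t$-accurate, the two squared norms are within a factor 2 of each other. We claim that
$$c\|\Delta\|_g^2\le q(\Delta)\le C\|\Delta\|_g^2\quad\text{for all }(2s_1+3s)\text{-sparse }\Delta,\tag{A.4}$$
with $c,C$ independent of $C_1$.

Apply Lemma 1 three times with $k=2s_1+4s$. First apply it to the anchors, with unit weights. Then, conditionally on the scales and the $U_j$, apply it with weights $h_i$ to the observations of $J^+$, and to those of $J^-$ with $\sigma_i\le1/K$. For large $C_2$, the terms $kL$ are as small a multiple of $W$ as we wish.

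Put $n_t=n_R\min(1,t^2)$. Every $h_i$ is at least $c\min(1,t^2)$, and the observations in $R$ with $\sigma_i>1/K$ have total weight at most $K^2n_t$. Together with (C2), (A.2) and (A.3), this gives, for $k$-sparse $v$,
$$cn_t\|v\|^2\le q(v)\le CW\|v\|^2,\qquad q(v)\ge(cW-Cn_t)\|v\|^2\ \text{ if }v\perp\gamma.\tag{A.5}$$
Also $q(\gamma)\le Cn_t\le Ct^2n_R$, since $h_i\sigma_i^2\le\min(t^2,K^2)$.

The upper bound in (A.4) follows from $q(\Delta)\le2q(\Delta-a\gamma)+2a^2q(\gamma)$. For the lower bound, write $\Delta=a\gamma+v$ with $v\perp\gamma$. The first inequality of (A.5) gives $n_t(a^2+\|v\|^2)\le Cq(\Delta)$. Therefore $q(v)\le2q(\Delta)+2a^2q(\gamma)\le Cq(\Delta)$. The last inequality of (A.5) now gives $W\|v\|^2\le Cq(\Delta)$. Finally,
$$\|\Delta\|_\gamma^2\le W\|v\|^2+a^2\min(t^2n_R,W\|\gamma\|^2)\le W\|v\|^2+Cn_ta^2\le Cq(\Delta).$$

*Step 4: noise.* Put $\xi=\sum_R\widehat h_i\varphi_{\tau_l}(\epsilon_{li})x_i$. Given the covariates and the $U_j$, its summands are independent and centered. By (C1) and (A.2), the scalar $\widehat h_i\varphi_{\tau_l}(\epsilon_{li})$ has variance at most $Ct^2\widehat h_i$.

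Nemirovski's inequality [6] states that $\mathrm E\|\sum Y_i\|_\infty^2\le C\log(2p)\sum\mathrm E\|Y_i\|_\infty^2$ for independent centered $Y_i\in\mathbb R^p$. With (A.1), we obtain the conditional bounds
$$\mathrm E\|\xi\|_\infty^2\le CL^2t^2W,\qquad\mathrm E(\xi^{\mathrm T}\gamma)^2\le Ct^4n_R.$$
Now use $|\xi^{\mathrm T}u|\le\|\xi\|_\infty\|u-a\gamma\|_1+|a||\xi^{\mathrm T}\gamma|$ and Markov's inequality. With probability at least $1-\omega/(8T)$, both levels satisfy $|\xi^{\mathrm T}u|\le Ct(s_1L^3)^{1/2}\|u\|_g$ for all $(2s_1+3s)$-sparse $u$.

Since $y_i-x_i^{\mathrm T}\theta_l=\epsilon_{li}+x_i^{\mathrm T}r$ and $\varphi_{\tau_l}$ is 2-Lipschitz,
$$|u^{\mathrm T}\{G_l(\theta_l)-\xi\}|\le2\sqrt{q(r)q(u)}\le C\sqrt{WL}\,\varrho\,\|u\|_g .$$
Recall that $W\ge C_2sL^6$ and $\varrho\le2t/(C_0L^2)$. For these $u$ we conclude that
$$|u^{\mathrm T}G_l(\theta_l)|\le c_2\,\eta t\sqrt W\,\|u\|_g,\tag{A.6}$$
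where $c_2$ is as small as we wish when $C_2$ and $C_0$ are large.

*Step 5: iteration.* Let $b$ and $b^+$ be consecutive iterates in (4.1). We have
$$G_l(b)=G_l(\theta_l)-H(b-\theta_l),\qquad H=\sum_R\widehat h_i\kappa_ix_ix_i^{\mathrm T},$$
where the $\kappa_i\in[c,2]$ are secant slopes of $\varphi_{\tau_l}$.

Let $\Omega$ be the union of the supports of $b,b^+,\theta_l$ and $g$. The matrix $A$ is block diagonal with respect to $\Omega$, and (A.4) gives $cA_{\Omega\Omega}^{-1}\preceq H_{\Omega\Omega}\preceq CA_{\Omega\Omega}^{-1}$. For a small constant $\vartheta$, the vector $z=\{b+\vartheta AG_l(b)\}_\Omega$ therefore satisfies
$$\|z-\theta_l\|_g\le(1-c_3)\|b-\theta_l\|_g+c_2\eta t\sqrt W,$$
with $c_3>0$ independent of $C_1$.

The vector $b^+$ keeps $s_1$ largest entries of $z$. Apply Lemma 2 to each $3s$-sparse vector $\theta_l+ag$ and minimize over $a$. For large $C_1$ this gives $\|b^+-\theta_l\|_g\le(1+c_3/2)\|z-\theta_l\|_g$, so the recursion contracts with factor $1-c_3/2$. Initially $\|\theta_l\|_g\le CN\sqrt W$, and $t\ge\delta_0/2$. After $\lceil C_1L\rceil$ steps,
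$$\|b_l-\theta_l\|_\gamma\le\eta t\sqrt W/10 .$$
As $W\le n_R$, this yields the bounds on $a_l$ and $v_l$. By Lemma 2, the new pilot is within $2\eta t/5$ of $(1+a_2-a_1)\gamma$. ∎

The last lemma is a version, for unequal machines, of the hidden-coordinate bounds in [4], [18]. It uses the fact that a machine's contribution saturates at about one bit per column.

**Lemma 4:** Each machine holds an $n\times p'$ matrix of independent signs, independently of the others. Under $Q$ all means are zero. Under $P_k$, entry $i$ of column $k$ on machine $j$ has mean $b_{ji}$, and the other means are zero. Put $\kappa_j=\sum_ib_{ji}^2$, and let $\kappa_*$ be the sum of the $M$ largest $\kappa_j$.

There is an absolute $c_4>0$ such that, if $\kappa_*\le c_4/\log(2m)$, the transcript $\Pi$ of any deterministic protocol of cost at most $4Mp'$ satisfies
$$\frac1{p'}\sum_k\mathrm{TV}(P_k^\Pi,Q^\Pi)\le0.2 .$$

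*Proof of Lemma 4:* All expectations are under $Q$. Let $z_{jk}$ be column $k$ on machine $j$, and put $\ell_{jk}=\prod_i(1+b_{ji}z_{jki})$. The inputs that produce a given transcript form a product set over machines. Hence the machines remain independent given $\Pi$, and
$$\frac{dP_k^\Pi}{dQ^\Pi}=\prod_j\mathrm E[\ell_{jk}\mid\Pi].$$
Write $\ell_{jk}=1+A_{jk}+B_{jk}$, with $A_{jk}=\min(\ell_{jk},2)-1$ and $B_{jk}=(\ell_{jk}-2)_+$. Put
$$X_{jk}=\mathrm E[A_{jk}\mid\Pi]-\mathrm EA_{jk},\qquad Y_{jk}=\mathrm E[B_{jk}\mid\Pi]-\mathrm EB_{jk}.$$
The likelihood ratio equals $\prod_j(1+X_{jk}+Y_{jk})$.

We have
$$\log\ell_{jk}=\sum_iz_{jki}\operatorname{artanh}b_{ji}+\tfrac12\sum_i\log(1-b_{ji}^2),$$
which has sub-Gaussian norm at most $C\sqrt{\kappa_j}$. The same holds for $A_{jk}$, because $|A_{jk}|\le2|\log\ell_{jk}|$. Since $\mathrm E\ell_{jk}^2\le e^{\kappa_j}$, the Cauchy–Schwarz inequality gives
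$$\sum_j\mathrm E|Y_{jk}|\le2\sum_j\mathrm EB_{jk}\le Cme^{-c/\kappa_*}.\tag{A.7}$$

Let $I_{jk}$ be the mutual information between $z_{jk}$ and $\Pi$. The variational formula for relative entropy and the sub-Gaussian bound give $\mathrm EX_{jk}^2\le C\kappa_jI_{jk}$. Also $\mathrm EX_{jk}^2\le\mathrm{Var}A_{jk}\le C\kappa_j$. Use the second bound for the $M$ largest $\kappa_j$. Use the first for the others, which are at most $\kappa_*/M$. Independence of the columns implies that $\sum_{j,k}I_{jk}$ is at most the entropy of $\Pi$, and hence at most $4Mp'$. Thus
$$\frac1{p'}\sum_{k,j}\mathrm EX_{jk}^2\le C\kappa_*.\tag{A.8}$$

For $j\ne j'$, conditional independence gives $\mathrm EX_{jk}X_{j'k}=\mathrm{Cov}(A_{jk},A_{j'k})=0$. Choose $k$ uniformly and take $c_4$ small. By (A.7), (A.8) and Markov's inequality, with probability at least $0.9$,
$$\Big|\sum_jX_{jk}\Big|\le0.02,\qquad\sum_jX_{jk}^2\le0.01,\qquad\sum_j|Y_{jk}|\le0.02 .$$
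On this event the likelihood ratio is at least $0.9$, since $\log(1+u)\ge u-u^2$ for $|u|\le1/2$. The claim follows from $\mathrm{TV}=\mathrm E(1-dP_k^\Pi/dQ^\Pi)_+$. ∎

**Proof of Theorem 1:** The initial pilot $g=0$ is $t_1$-accurate, with $a_0=0$ and $v_0=-\gamma$. By induction, outside $\mathcal E^c$ and an event of probability $\omega/4$, the conclusions of Lemma 3 hold at every stage that is reached.

Consider a stage with $t>\delta/2$. Jensen's inequality over the labels gives
$$\mathrm EZ\ge S_M(t)/T\ge S_M(\delta)/(4T).$$
The variable $Z$ is a maximum of partial sums of independent $[0,1]$-valued variables. Setting one of them to zero lowers $Z$ by at most 1, and these decrements sum to at most $Z$. The Efron–Stein inequality [3] then gives $\mathrm{Var}Z\le\mathrm EZ$.

By Chebyshev's inequality and (3.1), with probability at least $1-\omega/4$, all such stages have $Z\ge S_M(\delta)/(8T)$. For large $C_0$ they have $W\ge D$ and are completed. Hence the last completed stage has $t\le\delta$.

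Let $g=(1+a_0)\gamma+v_0$ be the final pilot, so that $c\le\|g\|\le C$. Put $u_l=-a_l/(1+a_0)$. Then $|u_l|\le\eta$ and
$$b_l+u_lg=\beta_l+v_l',\qquad\|v_l'\|\le\eta t.$$
With probability at least $1-\omega/4$, the $n_T$ observations with label $T$ satisfy $n_T\ge N/(2T)$ and
$$\sum(x_i^{\mathrm T}g)^2\asymp n_T,\qquad\sum(x_i^{\mathrm T}v_l')^2\le Cn_T\eta^2t^2,\qquad\Big|\sum x_i^{\mathrm T}g\,\varphi_{\tau_l}(\epsilon_{li})\Big|\le C\sqrt{n_T}.$$
This follows from Chernoff's bound, Lemma 1 and Markov's inequality.

The final one-dimensional objective is thus $cn_T$-strongly convex, and its derivative at $u_l$ has modulus at most $C(\sqrt{n_T}+n_T\eta t)$. Therefore $|\widehat u_l-u_l|\le\min\{2,C(\sqrt{L/N}+\eta t)\}$. Both error bounds follow from
$$\widehat\beta_l-\beta_l=v_l'+(\widehat u_l-u_l)\{(1+a_0)\gamma+v_0\}.$$

It remains to account for rounding and cost. Outside an event of probability $Ce^{-L}$, all data have size at most $e^{CL}$. On the events above, so do $A$, the iterates and all messages, and the weights are at least $e^{-CL}$. Rounding to $C'L$ bits, with $C'$ large, perturbs each score, threshold and update by at most $e^{-C''L}$, with $C''$ as large as we wish. These errors are absorbed by decreasing $c_1$ in Step 1, by the contraction in Step 5, and by strong convexity in the bisection.

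There are $O(L)$ stages of $O(L)$ rounds. In a gradient round, at most $M_1(T+15)=O(ML^2)$ machines send $O(pL)$ bits each. The scalar messages take $O(mL^2)$ bits in total. This gives the stated cost. ∎

For the lower bounds, let $\mu_l$ be the $\tau_l$-expectile of $\mathcal N(0,1)$ and put $c_\tau=1/(\mu_2-\mu_1)$. Take $x=(\sigma,w)$, where $\sigma\sim F$ and the coordinates of $w$ are uniform signs or standard normal variables, all independent. With an independent $\xi\sim\mathcal N(0,1)$, set
$$y=w^{\mathrm T}b+c_\tau\sigma(\xi-\mu_1).\tag{A.9}$$
Then $\beta_1=(0,b)$, $\gamma=(1,0,\dots,0)$, and (2.1), (C1) and (C2) hold. The loss $d_\gamma$ is the Euclidean error in $b$. The shift $c_\tau\sigma\mu_1$ is observed, so we remove it. Constants now depend only on $\tau_1,\tau_2$.

**Proof of Theorem 2:** Take $w$ Gaussian. Support $b$ on $s$ fixed coordinates, with prior $\mathcal N(0,B^2\delta^2I_s/s)$ for a large absolute constant $B$. With $w_i$ restricted to these coordinates, the posterior is Gaussian with precision
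$$\frac{s}{B^2\delta^2}I_s+\sum_i\frac{w_iw_i^{\mathrm T}}{c_\tau^2\sigma_i^2}.$$
The terms with $\sigma_i\le\delta$ have expected total rank at most $2S_m(\delta)$. The remaining terms have expected total trace at most $CsS_m(\delta)/\delta^2$. For small $c_*$, with probability at least $0.9$, this rank is at most $s/4$ and this trace is at most $s^2/(4B^2\delta^2)$.

On that event, at least $s/2$ eigenvalues of the precision are at most $2s/(B^2\delta^2)$. By Anderson's inequality, any ball of radius $\delta$ has posterior mass at most $\mathrm P(\chi^2_{\lceil s/2\rceil}\le2s/B^2)\le0.1$. The prior probability of $\|b\|>N$ is at most $0.1$ for large $C_*$. This proves the first claim.

For the second claim, take $b=0$ and add $a\sigma$ to $y$. This moves $\beta_1$ by $a\gamma$, and the Kullback–Leibler divergence between the two samples is $Na^2/(2c_\tau^2)$. Le Cam's two-point bound with $a=cN^{-1/2}$ finishes the proof. ∎

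**Proof of Theorem 3:** In (A.9), take $w=(z,u)$, with $p_1\ge p/3$ sign coordinates and $p_2\ge p/3$ Gaussian coordinates. Draw a uniform set $S$ of $s-1$ sign coordinates, and a uniform sign coordinate $k\notin S$. Put $b=(\theta,r)$, where
$$\theta=\varepsilon1_{S\cup\{k\}},\qquad\varepsilon=20\delta/\sqrt s,\qquad r\sim\mathcal N\big(0,\varrho^2I/(2p_2)\big).$$
With probability at least $0.99$ we have $\|r\|\le\varrho$, and the law then belongs to $\mathcal P(F,s,\varrho)$.

Suppose that a protocol succeeds with probability at least $3/4$ throughout this class. Let $\widehat S=\{a:\widehat\theta_a>\varepsilon/2\}$ if this set has at most $2s$ elements, and let $\widehat S$ be empty otherwise. On success, at most $s/100$ coordinates are misclassified. Given the support and the data, $k$ is uniform on the support. Hence
$$\mathrm P(k\in\widehat S)\ge0.7.\tag{A.10}$$

We next turn the remainder into independent noise. Dense tails play a similar role in sparse recovery lower bounds [17]. Let $U$ be the $N\times p_2$ matrix of Gaussian covariates. Given $U$ and the scales, the vector $(y_i-z_i^{\mathrm T}\theta)_i$ is centered Gaussian with covariance
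$$V=c_\tau^2\,\mathrm{diag}(\sigma_i^2)+\varrho^2UU^{\mathrm T}/(2p_2).$$
Let $V_0=\mathrm{diag}(c_\tau^2\sigma_i^2+\varrho^2/2)$ and $\Gamma=(\varrho^2/2)V_0^{-1}$. Then $V_0^{-1/2}(V-V_0)V_0^{-1/2}$ is the error of the sample covariance of $p_2$ independent $\mathcal N(0,\Gamma)$ vectors. By [12], its expected operator norm is at most
$$C\big\{(\|\Gamma\|\operatorname{tr}\Gamma/p_2)^{1/2}+\operatorname{tr}\Gamma/p_2\big\}.$$
Here $\|\Gamma\|\le1$ and $\mathrm E\operatorname{tr}\Gamma\le CS_m(\delta)$, because $\varrho\le\delta$. For large $C_*$, we therefore have $V\succeq V_0/2$ with probability at least $0.99$.

On this event, without changing the joint law of the data and $(S,k)$, we may write
$$y_i=z_i^{\mathrm T}\theta+\sqrt{d_i}\,\xi_i'+\zeta_i,\qquad d_i=(V_0)_{ii}/2\ge c(\sigma_i^2+\delta^2)/\nu^2 .$$
Given $U$ and the scales, $\xi'\sim\mathcal N(0,I)$ and $\zeta\sim\mathcal N(0,V-V_0/2)$ are independent of each other, of the signs and of $(S,k)$. The bound on $d_i$ uses $\sigma_i+\varrho\ge\delta/\nu$.

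Now condition on the scales, $U$, $\zeta$, $S$, the columns in $S$, all responses, and the randomness of the protocol. These determine $e_i=\varepsilon z_{ik}+\sqrt{d_i}\xi_i'$. Given $S$, their law does not depend on $k$, so $k$ remains uniform on $p'=p_1-s+1\ge p/4$ columns. Given $k$, those columns have the law $P_k$ of Lemma 4, with means $b_i=\tanh(\varepsilon e_i/d_i)$.

With probability at least $0.99$, $\max_i|\xi_i'|\le C\sqrt{\log N}$. Using $|\tanh v|\le\min(1,|v|)$, we then obtain
$$b_i^2\le\frac{C\varepsilon^2\log N}{d_i}\le\frac{C\nu^2\log N}{s}\,h_\delta(\sigma_i).$$
By (2.2), (3.2) and Markov's inequality, outside a further event of probability $0.01$,
$$\kappa_*\le C\nu^2(\log N)S_M(\delta)/s\le c_4/\log(2m),$$
provided $c_*$ is small. The cost is at most $Mp\le4Mp'$, so Lemma 4 applies. Under $Q$, the set $\widehat S$ contains a uniform $k$ with probability at most $2s/p'\le0.1$. Hence
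$$\mathrm P(k\in\widehat S)\le0.1+0.2+0.03,$$
which contradicts (A.10). ∎

**Proof of Corollary 1:** For every law $F$,
$$\max\big\{Mn\,\mathrm Eh_t,\ c\min(M,NF(t))\big\}\le S_M(t)\le M(2n\,\mathrm Eh_t+\log m).\tag{A.11}$$
The first lower bound uses $M$ fixed machines. For the second, the number of machines holding a scale at most $t$ is binomial with mean at least $\min(m,NF(t))/2$, and each such machine contributes at least $1/2$. The upper bound follows from $\mathrm E\max_jY_j\le\log\sum_j\mathrm Ee^{Y_j}$ and $e^h\le1+2h$ on $[0,1]$.

Integration by parts gives $\mathrm Eh_t\asymp t^\alpha$ for $t\le1$. We use Theorem 1 with $\delta_0$ equal to the target accuracy, so its logarithm is comparable to $\log(pN)$.

For (I), take $M=\min(m,\lceil C'sL^7\rceil)$ with $C'$ large. Then (3.1) follows from the first lower bound in (A.11) if $M=m$, and from the second otherwise. The converse is Theorem 2.

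For (II), the first lower bound gives (3.1) at $\delta_+$, and the remainder $\delta_-/L^2$ is small enough for Theorem 1. The upper bound gives $S_M(\delta_-)\le C'cs/L^6$. For small $c$, Theorem 3 applies with $\nu=L^2$. ∎

**Proof of Corollary 2:** With probability at least $1-2/N$, every observation has $|\widetilde x_1|\le2\sqrt{\log N}$. Conditionally on this event, the observations are i.i.d. and satisfy (2.1), with $\sigma$ a positive multiple of $x_1$.

Given $\sigma$, the other covariates are Gaussian, with mean of norm $O(\sqrt{\log N})$ and covariance eigenvalues in $[1/3,3]$. Their unconditional means are zero, while $\mathrm Ex_1=1/2$. Thus (C1)–(C3) hold with $s=5$, $\varrho=0$ and $K=O(\sqrt{\log N})$. Moreover $F(t)\ge ct$ for $1/N\le t\le1$.

Since $C_0$ is polynomial in $K$, it is bounded by a constant times a fixed power of $L$. Apply Theorem 1 and (A.11) with $\delta_0=1/N$, $\delta=CC_0L^7/N$ and $M=\min(m,\lceil CC_0L^7\rceil)$. ∎

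## REFERENCES

[1] D. Baby, A. Das, D. Nagaraj, and P. Netrapalli, "Near optimal heteroscedastic regression with symbiotic learning," in *Proc. COLT*, 2023.

[2] T. Blumensath and M. E. Davies, "Iterative hard thresholding for compressed sensing," *Appl. Comput. Harmon. Anal.*, vol. 27, 2009.

[3] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[4] M. Braverman, A. Garg, T. Ma, H. L. Nguyen, and D. P. Woodruff, "Communication lower bounds for statistical estimation problems via a distributed data processing inequality," in *Proc. STOC*, 2016.

[5] S. Compton and T. Schramm, "Algorithms for adaptive and heteroskedastic linear regression at the computational threshold," 2026, *arXiv:2608.18402*.

[6] L. Dümbgen, S. A. van de Geer, M. C. Veraar, and J. A. Wellner, "Nemirovski's inequalities revisited," *Amer. Math. Monthly*, vol. 117, 2010.

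[7] J. Fan, Y. Guo, and K. Wang, "Communication-efficient accurate statistical estimation," *J. Amer. Stat. Assoc.*, vol. 118, 2023.

[8] Y. Gu and H. Zou, "High-dimensional generalizations of asymmetric least squares regression and their applications," *Ann. Statist.*, vol. 44, 2016.

[9] P. Jain, A. Tewari, and P. Kar, "On iterative hard thresholding methods for high-dimensional M-estimation," in *Proc. NeurIPS*, 2014.

[10] J. D. Jobson and W. A. Fuller, "Least squares estimation when the covariance matrix and parameter vector are functionally related," *J. Amer. Stat. Assoc.*, vol. 75, 1980.

[11] M. I. Jordan, J. D. Lee, and Y. Yang, "Communication-efficient distributed statistical inference," *J. Amer. Stat. Assoc.*, vol. 114, 2019.

[12] V. Koltchinskii and K. Lounici, "Concentration inequalities and moment bounds for sample covariance operators," *Bernoulli*, vol. 23, 2017.

[13] R. Man, K. M. Tan, Z. Wang, and W.-X. Zhou, "Retire: Robust expectile regression in high dimensions," 2022, *arXiv:2212.05562*.

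[14] F. McSherry and K. Talwar, "Mechanism design via differential privacy," in *Proc. FOCS*, 2007.

[15] W. K. Newey and J. L. Powell, "Asymmetric least squares estimation and testing," *Econometrica*, vol. 55, 1987.

[16] Y. Pan and Z. Liu, "Efficient distributed learning for large-scale expectile regression with sparsity," *IEEE Access*, vol. 9, 2021.

[17] E. Price and D. P. Woodruff, "(1+ε)-approximate sparse recovery," in *Proc. FOCS*, 2011.

[18] O. Shamir, "Fundamental limits of online and distributed algorithms for statistical learning and estimation," in *Proc. NeurIPS*, 2014.

[19] J. Steinhardt and J. Duchi, "Minimax rates for memory-bounded sparse linear regression," in *Proc. COLT*, 2015.

[20] J. Wang, M. Kolar, N. Srebro, and T. Zhang, "Efficient distributed learning with sparsity," in *Proc. ICML*, 2017.

[21] L. Wang, Y. Wu, and R. Li, "Quantile regression for analyzing heterogeneity in ultra-high dimension," *J. Amer. Stat. Assoc.*, vol. 107, 2012.
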